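# WHEN ARE THE RANDOM EFFECTS OF A STOCHASTIC DIFFERENTIAL EQUATION AS GOOD AS OBSERVED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ independent diffusion paths be observed on $[0,T]$, the drift of the $j$-th being affine in a hidden random effect $\phi_j$. The effects lie in a known compact interval, where their density is $\beta$-Hölder and bounded away from zero. We ask how $T$ must grow with $N$ for the paths to be asymptotically equivalent, in Le Cam's sense, to the sample $\phi_1,\dots,\phi_N$. When the information in a path grows linearly with time, equivalence holds if and only if $T/T^*\to\infty$, where $T^*=\max(N^{1/\beta},N^{5/(4\beta+2)})$. It is achieved by sequential posterior draws. For $\beta>2$, this threshold cannot be reached by applying the same rule to each path separately. For the Ornstein–Uhlenbeck process with a multiplicative effect, the threshold depends on the left endpoint $a$ of the interval. It is $T^*$ if $a<0$, $N^{1/(2\beta+1)}$ if $a=0$ and, to first order, an explicit multiple of $\log N$ if $a>0$.

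**Keywords and phrases:** Asymptotic equivalence, diffusion process, Le Cam distance, mixed models, random effects.

**AMS Classification.** 62B15–62G07–62M05.

## 1. Introduction

In a mixed model, one often estimates a parameter for each individual and then treats the estimates as a sample from the population. Here the individuals follow the stochastic differential equations
$$dX_j(t)=\big(b_0(X_j(t))+\phi_j\,b(X_j(t))\big)dt+\sigma(X_j(t))dW_j(t),\quad X_j(0)=x_0,\quad j=1,\dots,N.\tag{1}$$
The functions $b_0,b,\sigma$ are known, the $W_j$ are independent Brownian motions, and the $\phi_j$ are i.i.d. with unknown density $f$, independent of the $W_j$. The paths are recorded continuously on $[0,T]$. The effect is multiplicative if $b_0=0$ and additive if $b=1$.

Nonparametric estimation of $f$ in these two models was introduced by Comte, Genon-Catalot and Samson (2013). For regularity $\beta$, and under boundedness conditions on the coefficients, their kernel estimators attain the rate of direct density estimation if $T\ge N^{(2\beta+3)/(2\beta+1)}$ (multiplicative case) or $T\ge N^{(2\beta+5)/(4\beta+2)}$ (additive case). When $b=\sigma$, their deconvolution estimator needs only $T\asymp N^{2/(2\beta+1)}$ on Sobolev balls. For later developments, see Dion (2016), Dion and Genon-Catalot (2016) and the review by Delattre (2021). For panel data, Jochmans and Weidner (2024) show that the empirical distribution of estimated effects has negligible bias if $N/T^2\to0$, and they give a correction valid for $N/T^4\to0$.

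Each of these results concerns one inference problem. We ask when the paths are as good as the effects for *all* decision problems on $f$ with bounded loss. Equivalently, we ask when the paths can be turned into $N$ numbers that no test distinguishes from a true sample of $f$. We know of no earlier answer, even for $b=\sigma$, where the model is Gaussian deconvolution with vanishing variance. The horizon $N^{2/(2\beta+1)}$ turns out to be too short, and the correct one changes form at $\beta=2$.

Several ingredients have precedents. Posterior draws of latent variables are the plausible values of Mislevy (1991), and Liu (1996) makes such draws sequentially under a Dirichlet process prior. Localization by a preliminary estimator is standard in asymptotic equivalence (Nussbaum, 1996). Stopping a path at a fixed information level comes from sequential estimation (Liptser and Shiryaev, 2001, Chapter 17). Like Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we bound a deficiency from below through a Bayesian problem with many independent signs. The resulting factor, the square root of a dimension, also governs sample amplification (Axelrod *et al.*, 2024).

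Section 2 defines the experiments. Section 3 gives an upper and a lower bound that hold for general observation schemes. Section 4 derives the threshold when information grows linearly (Theorem 1). Section 5 treats the multiplicative Ornstein–Uhlenbeck model (Theorem 2), which Comte *et al.* (2013) simulate but do not cover theoretically. Section 6 discusses the limits of the results, and Section 7 contains all proofs.

## 2. Model and notation

For a path $X$ of (1), set
$$U(t)=\int_0^t\frac{b}{\sigma^2}(X(s))\big(dX(s)-b_0(X(s))ds\big),\qquad V(t)=\int_0^t\frac{b^2}{\sigma^2}(X(s))ds,$$
and write $U=U(T)$, $V=V(T)$. Let $P_\varphi$ be the law of the path on $[0,T]$ when its effect equals $\varphi$. We always assume:

**(H1)** $b_0,b,\sigma$ are Lipschitz. For every value of the effect, almost surely, $\sigma(X(t))\neq0$ and $V(t)<\infty$ for all $t$.

The laws $P_\varphi$ are then equivalent (Liptser and Shiryaev, 2001, Chapter 7), with
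$$p_\varphi:=dP_\varphi/dP_0=\exp(\varphi U-\varphi^2V/2).\tag{2}$$
Under $P_\varphi$, $M(t)=U(t)-\varphi V(t)$ is a continuous local martingale with bracket $V(t)$. We write $M=M(T)$.

Fix $I=[a,a']$, $\beta>0$ and $0<\varepsilon<1/|I|<L$, and let $\ell=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the probability densities $f$ on $I$ such that
$$f\ge\varepsilon,\qquad \max_{0\le r\le \ell}|f^{(r)}|\le L,\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}\quad(x,y\in I).$$
One path has law $P_f=\int P_\varphi f(\varphi)d\varphi$. Since the paths can be simulated from the effects, the Le Cam distance between the two experiments is
$$\Delta=\Delta(N,T)=\inf_Q\sup_{f\in\mathcal F}\|QP_f^{\otimes N}-f^{\otimes N}\|.\tag{3}$$
Here $Q$ ranges over Markov kernels with values in $\mathbb R^N$, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The distance is nonincreasing in $T$. It bounds the difference between the two Bayes risks in any problem with loss in $[0,1]$.

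Throughout, $T\ge1$ and
$$D=N^{1/(2\beta+1)},\qquad \alpha=\beta\wedge2,\qquad T^*=D^{2+1/\alpha}=\max\big(N^{1/\beta},N^{5/(4\beta+2)}\big).$$
The positive constants $c,C,N_0$ do not depend on $N$, $T$ or $f$, and may change from line to line.

## 3. General bounds

In this section, $(P_\varphi)_{\varphi\in I}$ may be any family with positive, jointly measurable densities $p_\varphi(x)$. The constants do not depend on this family.

### 3.1. Sequential posterior draws

We define a weight $g_n$ on $I$ from $n$ points $y_1,\dots,y_n$. If $\beta\le1$, take $g_n=1$. If $\beta>1$, fix three smooth functions:

- a kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int t^rK(t)dt=0$ for $1\le r\le\ell$;
- a function $\zeta$ equal to $1$ on the left third of $I$ and to $0$ on its right third;
- a function $\rho:\mathbb R\to[\varepsilon/2,2L]$, equal to the identity on $[\varepsilon,L]$, whose derivative has compact support.

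With $h_n=\frac{|I|}{4}(n+1)^{-1/(2\beta+1)}$ and $\hat f_0=0$, set
$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^n\Big\{\zeta(x)K\Big(\frac{y_i-x}{h_n}\Big)+(1-\zeta(x))K\Big(\frac{x-y_i}{h_n}\Big)\Big\},\qquad g_n=\rho\circ\hat f_n.$$
For $j=1,\dots,N$ in turn, compute $g_{j-1}$ from $\tilde\phi_1,\dots,\tilde\phi_{j-1}$. Then draw $\tilde\phi_j$ from the density on $I$ proportional to $g_{j-1}(\varphi)p_\varphi(X_j)$. Let $Q_f$ be the law of $(\tilde\phi_1,\dots,\tilde\phi_N)$.

Denote by $\pi_X$ the posterior given one observation $X$ under the uniform prior on $I$. Under $\mathbb E_\varphi$, $X$ has law $P_\varphi$ and $\psi$ is a draw from $\pi_X$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 1.** *For $\gamma\in\{\beta\wedge1,\beta\wedge2\}$ and all $f\in\mathcal F$,*
$$\mathrm{KL}(f^{\otimes N},Q_f)\le C\int_I\Big\{D^{2\gamma+1}\big(\mathbb E_\varphi|\psi-\varphi|^\gamma\big)^2+\mathbf 1_{\gamma>1}D^3\big(\mathbb E_\varphi\psi-\varphi\big)^2\Big\}d\varphi.$$

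Because the weights use only earlier draws, the chain rule for $\mathrm{KL}$ lets us study them as if they came from a true sample of $f$. No deconvolution is needed.

### 3.2. A lower bound

For an interval $J\subset I$, define the overlap at distance $\lambda$ by
$$\omega(J,\lambda)=\inf\{1-\|P_\varphi-P_{\varphi+\lambda}\|:\ \varphi,\varphi+\lambda\in J\}.$$

**Proposition 2.** *Let $N\ge N_0$, $0<4\lambda\le h\le1/D$ and $N|J|h^{2\beta}\ge1$. Set*
$$R=\sqrt{N|J|}\;h^\beta\,(\lambda/h)^2\,\omega(J,\lambda).$$
*Then $\Delta\ge c\min(1,R)$ and $\Delta\ge1-C/R^2$.*

In model (1), formula (2) gives $\mathrm{KL}(P_\varphi,P_{\varphi+\lambda})=\lambda^2\mathbb E_\varphi V/2$ when $\mathbb E_\varphi V<\infty$. By the classical inequality (14) below,
$$\omega(J,\lambda)\ge\tfrac12\exp\Big(-\tfrac{\lambda^2}2\sup_{\varphi\in J}\mathbb E_\varphi V\Big).\tag{4}$$

## 4. Linear growth of the information

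Consider the following conditions.

**(H2)** For some $c_0>0$ and every $q>0$, $\sup_{\varphi\in I}P_\varphi(V(T)<c_0T)=O(T^{-q})$.

**(H3)** For some $c_1>0$ and some interval $J_0\subset I$ of positive length, $\mathbb E_\varphi V(T)\le c_1T$ for all $\varphi\in J_0$ and $T\ge1$.

Both hold if $b^2/\sigma^2$ lies between two positive constants, which is assumption (H4) of Comte *et al.* (2013). In particular, they cover geometric Brownian motion and the additive model with $\sigma^2$ bounded above and away from zero.

**Theorem 1.** *Assume (H1)–(H3). For $N\ge N_0$ and $T\ge1$,*
$$c\min\Big\{1,\Big(\frac{T^*}T\Big)^{\alpha/2}\Big\}\le\Delta(N,T)\le C\Big\{\Big(\frac{T^*}T\Big)^{\alpha/2}+\Big(\frac{D^2}T\Big)^{3/4}\Big\}.\tag{5}$$
*The last term can be omitted if $\beta\le3/2$ or $T\le D^4$. For every $\beta>0$ and every sequence $T=T(N)$,*
$$\Delta\to0\iff T/T^*\to\infty,\qquad\qquad\Delta\to1\iff T/T^*\to0.$$

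The two exponents in $T^*$ can be understood as follows. An oscillation of $f$ with period $T^{-1/2}$ and amplitude $T^{-\beta/2}$ is damped in the paths. The effects detect it unless $T\gg N^{1/\beta}$.

The second obstruction is collective. The effects resolve about $D$ coefficients of $f$, and the paths lose a fraction $D^2/T$ of the information on each. The total loss $D\cdot D^2/T$ is visible against fluctuations of size $\sqrt D$ unless $T\gg D^{5/2}=N^{5/(4\beta+2)}$.

For $\beta>1/2$, Nussbaum (1996) proved that an $N$-sample from $f\in\mathcal F$ is asymptotically equivalent to the white noise model $dY(x)=2\sqrt{f(x)}\,dx+N^{-1/2}dW(x)$, $x\in I$. The triangle inequality gives:

**Corollary 1.** *Assume (H1)–(H3) and $\beta>1/2$. The paths are asymptotically equivalent to this white noise model if and only if $T/T^*\to\infty$.*

The maximum likelihood estimates of the effects are obtained by applying the same rule to each path separately. So are posterior means or draws under a fixed prior. All such methods need $T\gg\sqrt N$.

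**Proposition 3.** *Assume (H1) and (H3). For every Markov kernel $Q$ from one path to $\mathbb R$, possibly depending on $N$ and $T$,*
$$\sup_{f\in\mathcal F}\|(QP_f)^{\otimes N}-f^{\otimes N}\|\ge c\min(1,\sqrt N/T).$$

For $\beta>2$ we have $T^*=o(\sqrt N)$, so none of these methods reaches the threshold.

## 5. The Ornstein–Uhlenbeck process with a multiplicative effect

Let $\sigma>0$, $x_0\in\mathbb R$ and
$$dX_j(t)=\phi_jX_j(t)dt+\sigma dW_j(t),\qquad X_j(0)=x_0.\tag{6}$$
The population may contain both ergodic and explosive individuals. The threshold is set by the least informative ones, whose effects are near the left endpoint $a$ of $I$.

**Theorem 2.** *Consider model (6) with $T=T(N)\ge1$.*

1. *If $a<0$, all conclusions of Theorem 1 hold.*
2. *If $a=0$, then $\Delta\to0$ if and only if $T/N^{1/(2\beta+1)}\to\infty$, and $\Delta\to1$ if and only if this ratio tends to $0$.*
3. *If $a>0$, let*
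$$T^\dagger=\max\Big(\frac1{2\beta},\frac3{4\beta+2}\Big)\frac{\log N}a.$$
*Then $\Delta\to0$ if $\liminf T/T^\dagger>1$, and $\Delta\to1$ if $\limsup T/T^\dagger<1$.*

In the explosive case the formula changes at $\beta=1$ instead of $\beta=2$. For $\beta>1$, the obstruction comes from the few paths that stay near zero unusually long before growing.

## 6. Concluding remarks

Under (H1)–(H3), and for model (6), we have located the horizon beyond which the paths can replace the effects in every problem with bounded loss. Two gaps remain. When $\beta>3/2$ and $T>D^4$, far above the threshold, the bounds in (5) may differ in order, because of a term caused by the endpoints of $I$. For $a>0$ in model (6), the window $T\sim T^\dagger$ is not resolved. The results also require continuous observation and a density bounded below on a known interval, and the construction uses the value of $\beta$.

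## 7. Proofs

### 7.1. Proof of Proposition 1

Let $g$ be a fixed weight with $c\le g\le C$, and put $w=f/g$. If $X$ has law $P_f$, a draw proportional to $g(\varphi)p_\varphi(X)$ has marginal density
$$q_g(\varphi)=g(\varphi)\,\mathbb E_\varphi\frac{\pi_X(f)}{\pi_X(g)}=f(\varphi)+g(\varphi)r_g(\varphi),\qquad r_g(\varphi)=\mathbb E_\varphi\frac{(w(\psi)-w(\varphi))g(\psi)}{\pi_X(g)}.$$
Since $q_g\ge c$, we have $\mathrm{KL}(f,q_g)\le\int(f-q_g)^2/q_g\le C\int r_g^2$.

The observation $X_{n+1}$ is independent of the first $n$ draws. Given these draws, $\tilde\phi_{n+1}$ therefore has density $q_{g_n}$. The chain rule gives
$$\mathrm{KL}(f^{\otimes N},Q_f)\le C\sum_{n=0}^{N-1}\int_I\|r_{g_n}(\varphi)\|_2^2\,d\varphi.\tag{7}$$
In the rest of this proof, $g_n$ is computed from an i.i.d. sample of $f$, and $\|\cdot\|_p$ is the $L^p$ norm with respect to that sample.

If $\beta\le1$, then $g_n=1$ and $|r_{g_n}(\varphi)|\le L\,\mathbb E_\varphi|\psi-\varphi|^\beta$. As $N=D^{2\beta+1}$, the result follows. For $\beta>1$ we use the next lemma.

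**Lemma 1.** *Let $\beta>1$, $g=g_n$, $w=f/g$ and $h=h_n$. For $x,y\in I$,*
$$\|g'(x)\|_4\le C,\qquad\|w'(x)\|_4\le Ch^{\beta-1},\qquad\|w'(x)-w'(y)\|_2\le Ch^{\beta-\alpha}|x-y|^{\alpha-1}.$$

For $\gamma=1$, Minkowski's inequality gives $\|r_g(\varphi)\|_2\le Ch^{\beta-1}\mathbb E_\varphi|\psi-\varphi|$.

For $\gamma=\alpha$, let $\psi'$ be a second draw from $\pi_X$, independent of $\psi$ given $X$. Then
$$r_g(\varphi)=w'(\varphi)(\mathbb E_\varphi\psi-\varphi)+\mathbb E_\varphi\int_\varphi^\psi(w'(t)-w'(\varphi))dt+\mathbb E_\varphi\frac{(w(\psi)-w(\varphi))(g(\psi)-g(\psi'))}{\pi_X(g)}.$$
By Lemma 1 and the Minkowski and Hölder inequalities, the last term has $L^2$ norm at most
$$Ch^{\beta-1}\mathbb E_\varphi\big(|\psi-\varphi||\psi-\psi'|\big)\le Ch^{\beta-1}\mathbb E_\varphi|\psi-\varphi|^2.$$
Since $h$ and $|\psi-\varphi|$ are at most $|I|$, we obtain
$$\|r_g(\varphi)\|_2\le Ch^{\beta-1}|\mathbb E_\varphi\psi-\varphi|+Ch^{\beta-\alpha}\mathbb E_\varphi|\psi-\varphi|^\alpha.$$
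Insert these bounds in (7) and use $\sum_{n<N}h_n^{2(\beta-r)}\le CD^{2r+1}$ for $r=1$ and $r=\alpha$. □

**Proof of Lemma 1.** Let $z=\hat f_n-f$. We first show that
$$\|z(x)\|_4+\|z'(x)\|_4\le Ch^{\beta-1},\qquad\|z'(x)-z'(y)\|_4\le Ch^{\beta-\alpha}|x-y|^{\alpha-1}.\tag{8}$$
This is clear for $n=0$. The bounds are preserved under multiplication by a fixed smooth function. It thus suffices to treat each one-sided estimator on the three quarters of $I$ where its window stays in $I$.

The bias is $B(x)=\int K(t)(f(x\pm ht)-f(x))dt$. Taylor's formula gives $|B^{(r)}|\le Ch^{\beta-r}$ for $r\le\ell$. If $\beta\le2$, then $B'$ is moreover $(\beta-1)$-Hölder with a bounded constant. So $B$ satisfies (8) in all cases.

The centered part $Z$ is an average of i.i.d. terms. Since $nh\ge c$, for $r=0,1,2$,
$$\mathbb E|Z^{(r)}(x)|^4\le Ch^{-4r}\{(nh)^{-3}+(nh)^{-2}\}\le Ch^{4(\beta-r)}.$$
Hence $\|Z'(x)-Z'(y)\|_4\le Ch^{\beta-1}\min(1,|x-y|/h)$, and (8) follows.

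The bound on $g'=\rho'(\hat f_n)(f'+z')$ is now immediate. Next, $w=G(f,z)$ with $G(s,t)=s/\rho(s+t)$. On $[\varepsilon,L]\times\mathbb R$, $G$ has bounded derivatives of all orders, and $G(s,0)=1$. Therefore $\partial_sG(s,t)=t\,\tilde G(s,t)$ with $\tilde G$ bounded and Lipschitz, and
$$w'=\tilde G(f,z)f'\,z+\partial_tG(f,z)\,z'.$$
The coefficients of $z$ and $z'$ are bounded. By (8), their increments have $L^4$ norm at most $C|x-y|^{\alpha-1}$. The bounds on $w'$ follow from (8) and Hölder's inequality. □

### 7.2. Proof of Proposition 2

Fix a smooth $u_0$ supported in $(0,1)$, with $\int u_0=0$, $|u_0|\le1$ and $u_0(t)=t-1/2$ on $[1/4,3/4]$. A *cell* is an interval $[x,x+h)\subset J$, and it carries the bump $u_0((\cdot-x)/h)$. There is $c_*>0$ such that $(1+\eta u)/|I|\in\mathcal F$ whenever $h\le1$, $0\le\eta\le c_*h^\beta$ and $u$ is a signed sum of bumps on disjoint cells.

**Lemma 2.** *Let $B$ be a union of disjoint cells, $u$ the sum of their bumps, and $\theta$ a uniform random sign. Given $\theta$, let $\phi_1,\dots,\phi_n$ be i.i.d. with density $(1+\eta\theta u)/|B|$ on $B$. Let $d(n)$ and $d'(n)$ be the minimal mean squared errors for estimating $\theta$ from the $\phi_i$ and from the corresponding $X_i$, respectively. If $n\eta^2\le1/20$ and $0<\lambda\le h/4$, then*
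$$d'(n)-d(n)\ge n\eta^2(\lambda/h)^2\omega(J,\lambda)/1728.$$

*The prior.* Let $m=\lfloor N|J|h^{2\beta}\rfloor$. The assumptions give $1\le m\le|J|/h$. Choose disjoint blocks $B_1,\dots,B_m$, each made of $\lfloor|J|/(mh)\rfloor$ consecutive cells, and let $u_k$ be the sum of the bumps in $B_k$. The number $\bar n=N|B_1|/|I|$ satisfies
$$\frac1{2|I|}\le\bar nh^{2\beta}\le\frac2{|I|}.$$
Take $\eta=c_*h^\beta$, with $c_*$ reduced so that $2\bar n\eta^2\le1/20$. With independent uniform signs $\theta_k$, set $f_\theta=(1+\eta\sum_k\theta_ku_k)/|I|$.

Give each individual the label $k$ if its effect is in $B_k$, and $0$ otherwise. We reveal the labels to the observer of the $X_j$, which can only help that observer. The labels are independent of $\theta$. Given them, the blocks form independent experiments as in Lemma 2, and the individuals labeled $0$ carry no information.

Let $n_k$ count the labels $k$, and let $\Omega_0$ be the event that $n_1,\dots,n_m$ all lie in $[\bar n/2,2\bar n]$. We have $m\le N|I|$ and $\bar n\ge cD^{2\beta}$. Chernoff's bound therefore gives
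$$\mathbb P(\Omega_0^c)\le2me^{-\bar n/8}\le1/(4m)\qquad(N\ge N_0).$$

*The decision problem.* An action is a vector $\hat\theta\in[-1,1]^m$. It generates independent Bernoulli variables $\xi_k$ with parameters $1-(\hat\theta_k-\theta_k)^2/4$. The gain is $\mathbb EG(\sum_k\xi_k)$, for a nondecreasing $G$ with values in $[0,1]$.

In both experiments the posterior of $\theta$ is a product measure. Given the data and the action, the $\xi_k$ are thus independent, and the posterior mean maximizes each success probability. It is therefore optimal for every such $G$.

Let $S$ and $S'$ be the resulting numbers of successes, from the effects and from the labeled $X_j$ respectively. Then
$$\Delta\ge\mathbb EG(S)-\mathbb EG(S').\tag{9}$$
Given the labels, $S$ and $S'$ are sums of independent Bernoulli variables, with parameters $p(n_k)=1-d(n_k)/4$ and $p'_k\le p(n_k)$. In particular, the conditional version of the difference in (9) is always nonnegative. On $\Omega_0$, Lemma 2 gives $p'_k\le p(n_k)-\delta$, where
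$$\delta=c(\lambda/h)^2\omega(J,\lambda)\le1,\qquad\delta\sqrt m\ge cR.$$

Put $\mu=\sum_kp(n_k)$ and $t=\mathbb E\mu$. The function $p$ is nondecreasing. Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983), so $\operatorname{Var}\mu\le m/4$.

The event $\Omega_0\cap\{|\mu-t|\le\sqrt m\}$ has probability at least $1/2$. Applying Lemma 3 (Section 7.6) conditionally on the labels, with $G=G_t$, gives $\Delta\ge\frac3{64}\min(1,\delta\sqrt m)$.

Now take $G(s)=\mathbf 1_{s\ge t-m\delta/2}$. On $\Omega_0\cap\{|\mu-t|\le m\delta/4\}$, Chebyshev's inequality shows that the conditional difference in (9) is at least $1-8/(m\delta^2)$. This event has probability at least $1-1/(4m)-4/(m\delta^2)$. Hence $\Delta\ge1-13/(m\delta^2)$. □

**Proof of Lemma 2.** Let $\bar{\mathbb E}$ refer to effects that are uniform on $B$, and put $\bar u(X)=\bar{\mathbb E}(u(\phi)\mid X)$. In either experiment, the likelihood ratios of $\theta=\pm1$ with respect to this law are $\Lambda_\pm=\prod_i(1\pm z_i)$. Here $z_i=\eta u(\phi_i)$ or $z_i=\eta\bar u(X_i)$. The minimal mean squared error is
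$$\bar{\mathbb E}\,H(\Lambda_+,\Lambda_-),\qquad H(x,y)=\frac{2xy}{x+y}.$$

Replace $u(\phi_i)$ by $\bar u(X_i)$, one index at a time. At step $i$, let $A_\pm=\prod_{l\ne i}(1\pm z_l)$. Under $\bar{\mathbb E}$, these variables are independent of $(\phi_i,X_i)$, with mean $1$ and variance at most $e^{n\eta^2}-1\le1/16$. So both lie in $[1/2,3/2]$ with probability at least $1/2$.

For $|z|<1$, the function $F(z)=H(A_+(1+z),A_-(1-z))$ satisfies
$$F''(z)=-\frac{16A_+^2A_-^2}{(A_+(1+z)+A_-(1-z))^3}.$$
It is always concave, and $F''\le-1/27$ on the event above. Expand $F$ around $\eta\bar u(X_i)$. The linear term has mean zero, so step $i$ increases the error by at least
$$\frac{\eta^2}{108}\,\bar{\mathbb E}(u(\phi)-\bar u(X))^2.$$

We bound this expectation by a two-point comparison in the manner of Ziv and Zakai (1969). Let $r(\varphi)=\mathbb E_\varphi(\bar u(X)-u(\varphi))^2$. If $\varphi$ is in the second quarter of a cell, then $u(\varphi+\lambda)-u(\varphi)=\lambda/h$. Hence
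$$r(\varphi)+r(\varphi+\lambda)\ge\tfrac12(\lambda/h)^2\int p_\varphi\wedge p_{\varphi+\lambda}\ge\tfrac12(\lambda/h)^2\omega(J,\lambda).$$
Integrating over these quarters gives $|B|^{-1}\int_Br\ge(\lambda/h)^2\omega(J,\lambda)/16$. Summing the $n$ steps proves the lemma. □

### 7.3. Proof of Theorem 1

*Upper bound.* Let $v=c_0T$, $\tau=T\wedge\inf\{t:V(t)\ge v\}$ and $Y=U(\tau)/v$. Under $P_\varphi$, with $Z$ an independent standard normal variable, define
$$Y'=\varphi+\big(M(\tau)+\sqrt{v-V(\tau)}\,Z\big)/v.$$
For real $y$, the local martingale $\exp(iyM(t)+y^2V(t)/2)$ is bounded up to time $\tau$, so its value at $\tau$ has mean $1$. It follows that $Y'\sim\mathcal N(\varphi,s^2)$ with $s^2=1/v$.

We have $Y=Y'$ on $\{V(T)\ge v\}$. By (H2), replacing the $N$ statistics $Y_j$ by exactly Gaussian observations costs at most $C_qNT^{-q}$ in total variation. For $T\ge D^2$ and $q=\beta+3/2$, this is at most $C/T$.

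Apply Proposition 1 to the family $\mathcal N(\varphi,s^2)$, whose observation we denote by $X$. Lemma 4 (Section 7.6) gives $\mathbb E_\varphi(\psi-\varphi)^2\le4s^2$. With $Z$ independent of $X$, let $X'=X+sZ\sim\mathcal N(\varphi,2s^2)$. We may take $\psi=X'$ when $X'\in I$, and a fresh draw from $\pi_X$ otherwise. By the Cauchy–Schwarz inequality,
$$(\mathbb E_\varphi\psi-\varphi)^2=\big(\mathbb E_\varphi(\psi-X')\big)^2\le Cs^2\,\mathbb P(X'\notin I)\le Cs^2e^{-\operatorname{dist}(\varphi,\partial I)^2/(4s^2)}.$$
The integral over $I$ is at most $Cs^3$. With $\gamma=\alpha$, the divergence in Proposition 1 is therefore at most
$$\mathcal K=C\{(T^*/T)^\alpha+(D^2/T)^{3/2}\}.$$
Running the procedure on the $Y_j$ and using (14), we get
$$\Delta\le\min\big(\sqrt{\mathcal K},\,1-\tfrac12e^{-\mathcal K}\big)+C/T\qquad(T\ge D^2).\tag{10}$$
This proves the upper bound in (5), which is trivial for $T\le T^*$. The ratio of its second term to its first is $D^{-1/2}(T/D^2)^{(2\alpha-3)/4}$. For $T\ge T^*$, this is at most $1$ if $\beta\le3/2$ or $T\le D^4$.

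*Lower bound.* Since $D^2=o(T^*)$ and $\Delta$ is nonincreasing in $T$, we may assume $T\ge16D^2$. Take $J=J_0$ and $\lambda=T^{-1/2}$. By (4) and (H3), $\omega(J,\lambda)\ge c$.

Take $h=1/D$ if $\beta\ge2$, and $h=4\lambda$ if $\beta<2$. In both cases,
$$R\ge c(T^*/T)^{\alpha/2}.$$
Proposition 2 gives the lower bound, except when $\beta<2$ and $N|J_0|(4\lambda)^{2\beta}<1$.

In that remaining case, $NT^{-\beta}\le1/|J_0|$ and we compare two densities. Take instead $h=\kappa T^{-1/2}$, with $\kappa$ small, and $\eta=c_*h^\beta$. Let $u$ be the sum of the bumps on $\lfloor|J_0|/h\rfloor$ disjoint cells in $J_0$. Put $f_0=1/|I|$ and $f_1=(1+\eta u)/|I|$. For small $\kappa$ we have $\sqrt N\eta\le1$, and (15) gives
$$\|f_1^{\otimes N}-f_0^{\otimes N}\|\ge c'\sqrt N\eta,$$
with $c'>0$ independent of $\kappa$.

The function $u$ has a primitive $\tilde u$ that vanishes outside $J_0$ and satisfies $|\tilde u|\le h$. By (2) and integration by parts, the densities of $P_{f_1}$ and $P_{f_0}$ with respect to $P_0$ differ by
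$$-\frac\eta{|I|}\int_{J_0}\tilde u(\varphi)(U-\varphi V)p_\varphi\,d\varphi.$$
The Cauchy–Schwarz inequality and $\mathbb E_\varphi M^2=\mathbb E_\varphi V$ yield
$$\chi^2(P_{f_1},P_{f_0})\le\frac{\eta^2h^2}{|I|}\int_{J_0}\mathbb E_\varphi V\,d\varphi\le c_1\kappa^2\eta^2.$$
Markov kernels contract total variation. By the triangle inequality and (14),
$$2\Delta\ge\|f_1^{\otimes N}-f_0^{\otimes N}\|-\|P_{f_1}^{\otimes N}-P_{f_0}^{\otimes N}\|\ge(c'-\kappa\sqrt{c_1})\sqrt N\eta.$$
For a small fixed $\kappa$, this is at least $c\sqrt N\,T^{-\beta/2}$. This completes the proof of (5).

*Limits.* The criterion for $\Delta\to0$ follows from (5) and $D^2\le T^*$. If $T/T^*\to0$, Proposition 2 applies for large $N$ with $R\to\infty$, so $\Delta\to1$. Along a subsequence where $T/T^*$ is bounded away from $0$, $\mathcal K$ is bounded, and (10) gives $\limsup\Delta<1$. □

### 7.4. Proof of Proposition 3

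Take one cell in $J_0$, of length $h=\min(1,|J_0|/2)$ and with bump $u$. Let $\eta>0$ be small and fixed, and let $\lambda=h/(4\sqrt T)$. By (4), $\omega(J_0,\lambda)\ge c$.

Consider one individual whose effect has density $(1+\eta\theta u)/|I|$. Estimate the uniform sign $\theta$ under the loss $(\hat\theta-\theta)^2/4$. The effect falls in the cell with probability $h/|I|$, independently of $\theta$. Revealing this event and applying Lemma 2 with $n=1$ gives $\Delta(1,T)\ge c/T$. Thus $\sup_f\|QP_f-f\|\ge c/T$ for every $Q$, and (15) concludes. □

### 7.5. Proof of Theorem 2

Dividing the process by $\sigma$, we may assume $\sigma=1$. Then $V=\int_0^TX^2(t)dt$ and $U=(X^2(T)-x_0^2-T)/2$.

Let $\nu>0$ and $\kappa=\sqrt{\varphi^2+2\nu}$. If $x_0=0$, formula (2) gives
$$\mathbb E_\varphi e^{-\nu V}=\mathbb E_\kappa e^{-(\kappa-\varphi)U}=e^{(\kappa-\varphi)T/2}\Big(1+\frac{\kappa-\varphi}{2\kappa}(e^{2\kappa T}-1)\Big)^{-1/2}\le\sqrt{\frac{2\kappa}{\kappa-\varphi}}\,e^{-(\kappa+\varphi)T/2}.$$
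Since $2\kappa/(\kappa-\varphi)\le4+2\varphi^2/\nu$, Markov's inequality gives
$$P_\varphi(V\le v)\le2e^{\nu v}\big(1+|\varphi|/\sqrt\nu\big)e^{-(\kappa+\varphi)T/2}.\tag{11}$$
Changing $x_0$ adds a deterministic function to a centered Gaussian process. By Anderson's (1955) inequality, this cannot increase the probability of a centered $L^2$ ball. So (11) holds for all $x_0$.

*Part 1.* Inequality (11) with $\nu=1$ gives (H2) with $c_0=\frac14\min_I(\varphi+\sqrt{\varphi^2+2})$. For $\varphi\le a/2<0$ we have $\mathbb E_\varphi X^2(t)\le x_0^2+1/|a|$, which gives (H3). Theorem 1 applies.

*Upper bound for $a\ge0$.* The posterior $\pi_X$ is $\mathcal N(U/V,1/V)$ conditioned on $I$. By Lemma 4,
$$\mathbb E_\varphi|\psi-\varphi|\le\mathbb E_\varphi(|M|/V+V^{-1/2}).$$
Write $M=\tilde W(V)$, where $\tilde W$ is a Brownian motion. On $\{v/4<V\le v\}$, the integrand is at most
$$v^{-1/2}\Big(2+4v^{-1/2}\sup_{t\le v}|\tilde W(t)|\Big).$$
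The moments of the bracket are finite and do not depend on $v$. Take $v=4^kT^2$, $k\in\mathbb Z$. For any $\vartheta\in(0,1)$, Hölder's inequality gives
$$\mathbb E_\varphi|\psi-\varphi|\le\frac{C_\vartheta}T\sum_{k\in\mathbb Z}2^{-k}P_\varphi(V\le4^kT^2)^\vartheta.$$

Use (11) with $\nu=1/v$. Then $\kappa T\ge\max(\varphi T,2^{-k})\ge\vartheta\varphi T+(1-\vartheta)2^{-k}$, so
$$P_\varphi(V\le4^kT^2)\le C(1+\varphi T)e^{-\vartheta\varphi T}(1+2^k)\,e^{-(1-\vartheta)2^{-k-1}}.$$
The series converges at both ends. Given $r\in(0,1)$, choose $\vartheta$ with $\vartheta^2>r$. We obtain $\mathbb E_\varphi|\psi-\varphi|\le C_rT^{-1}e^{-r\varphi T}$. Proposition 1 with $\gamma=\beta\wedge1$ and Jensen's inequality now give
$$\sup_{f\in\mathcal F}\mathrm{KL}(f^{\otimes N},Q_f)\le C_r(D/T)^{2\gamma+1}e^{-2r\gamma aT}.\tag{12}$$

For the lower bounds we use $\mathbb E_\varphi X^2(t)\le(x_0^2+t)e^{2\varphi t}$, valid for $\varphi\ge0$. It implies
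$$\mathbb E_\varphi V\le CT^2e^{2\varphi T}.\tag{13}$$

*Part 2.* By (12) and (14), $\Delta\to0$ if $T/D\to\infty$. Likewise, $\limsup\Delta<1$ along any subsequence where $T/D$ is bounded away from $0$.

Conversely, suppose $T\le AD$ with $A\ge1$ fixed. By monotonicity we may assume $T\ge\sqrt D$. Take $J=[0,1/(T\wedge D)]$, $h=1/D$ and $\lambda=h/4$. For large $N$, $J\subset I$ and $N|J|h^{2\beta}=1\vee(D/T)$. By (4) and (13), $\omega(J,\lambda)\ge c_A>0$, so
$$R\ge c_A\sqrt{1\vee(D/T)}\,/16.$$
By Proposition 2, $\Delta$ stays away from $0$, and it tends to $1$ if $T/D\to0$. Arguing along subsequences gives both equivalences.

*Part 3.* We have $aT^\dagger=(1+\frac1{2\gamma})\log D$. The right side of (12) is thus at most $C_re^{2\gamma a(T^\dagger-rT)}$. Taking $r$ close to $1$ proves the first claim.

For the second claim, monotonicity allows us to assume $e^{aT}=D^\xi$ with a fixed $\xi\in(1,1+\frac1{2\gamma})$. Let $J=[a,a+1/T]$.

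If $\beta\le1$, take $h=D^{-\xi}/T$ and $\lambda=h/4$. By (4) and (13), $\omega(J,\lambda)\ge c$. Moreover,
$$N|J|h^{2\beta}=D^{2\beta+1-2\beta\xi}\,T^{-2\beta-1}\to\infty.$$
Hence $R\to\infty$ and $\Delta\to1$.

If $\beta>1$, take $h=1/D$ and $\lambda=h/4$. Then $N|J|h^{2\beta}=D/T\ge1$ for large $N$, and $1<\xi<3/2$. Under $P_\varphi$, write $X(t)=e^{\varphi t}Z-Y(t)$, with
$$Z=x_0+\int_0^\infty e^{-\varphi s}dW(s),\qquad Y(t)=\int_t^\infty e^{\varphi(t-s)}dW(s).$$
Both are Gaussian with variance $1/(2\varphi)$. For $\varphi\in J$, we have $\sqrt V\le CD^\xi|Z|+(\int_0^TY^2)^{1/2}$. As $1/\lambda=4D$, for large $N$,
$$P_\varphi(V\le\lambda^{-2})\ge\mathbb P(CD^\xi|Z|\le2D)-\frac T{8aD^2}\ge cD^{1-\xi}=:p.$$
The exponential martingale inequality gives $P_\varphi(V\le\lambda^{-2},\lambda M<-y)\le e^{-y^2/2}$. With $y=\sqrt{2\log(2/p)}$,
$$1-\|P_\varphi-P_{\varphi+\lambda}\|=\mathbb E_\varphi\big(1\wedge e^{\lambda M-\lambda^2V/2}\big)\ge\tfrac p2\,e^{-y-1/2}=D^{1-\xi-o(1)},$$
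uniformly on $J$. Therefore $R\ge D^{3/2-\xi-o(1)}\to\infty$, and $\Delta\to1$. □

### 7.6. Auxiliary results

For probability measures $P$ and $P'$ (Tsybakov, 2009, Section 2.4),
$$\|P-P'\|\le\min\Big(\sqrt{\mathrm{KL}(P,P')/2},\ 1-\tfrac12e^{-\mathrm{KL}(P,P')}\Big),\qquad\mathrm{KL}(P,P')\le\chi^2(P,P').\tag{14}$$

**Lemma 3.** *Let $S$ and $S'$ be sums of $m$ independent Bernoulli variables with parameters $p_k$ and $p'_k\le p_k-\delta$, where $\delta\ge0$. Let $|t-\mathbb ES|\le\sqrt m$, and let $G_t(s)$ be $\frac12+\frac{s-t}{8\sqrt m}$ truncated to $[0,1]$. Then*
$$\mathbb EG_t(S)-\mathbb EG_t(S')\ge\tfrac3{32}\min(1,\delta\sqrt m).$$

**Proof.** By monotonicity, assume $p'_k=p_k-\delta$ and $\delta\sqrt m\le1$. For $r\in[0,1]$, let $S_r$ have parameters $p_k-r\delta$, and let $S_r^{(k)}$ be this sum without its $k$-th term. Then
$$-\frac d{dr}\mathbb EG_t(S_r)=\delta\sum_{k=1}^m\mathbb E\big[G_t(S_r^{(k)}+1)-G_t(S_r^{(k)})\big].$$
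Each increment is nonnegative. By Chebyshev's inequality, $|S_r-t|\le3\sqrt m$ with probability at least $3/4$, and each increment then equals $1/(8\sqrt m)$. Integrate over $r$. □

Applying Lemma 3 to the number of observations in a set that attains $\|P-P'\|$ gives
$$\|P^{\otimes N}-P'^{\otimes N}\|\ge\tfrac3{32}\min\big(1,\sqrt N\,\|P-P'\|\big).\tag{15}$$

**Lemma 4.** *If $\psi$ has law $\mathcal N(y,s^2)$ conditioned on $I$, and $\varphi\in I$, then $(\mathbb E(\psi-\varphi)^2)^{1/2}\le|y-\varphi|+s$.*

**Proof.** Let $y'$ be the point of $I$ nearest to $y$, so that $|y'-\varphi|\le|y-\varphi|$. The density of $|\psi-y'|$ at $t>0$ is $e^{-t^2/(2s^2)}$ times a nonincreasing function. Thus $|\psi-y'|$ is stochastically smaller than $|\mathcal N(0,s^2)|$. Minkowski's inequality concludes. □
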